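# Which Averages Recover Primal Solutions in Generalized Augmented Lagrangian Methods?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalized augmented Lagrangian methods yield primal solutions through one particular weighted average of their iterates. We ask which other averages would do. We consider convex problems with a Karush-Kuhn-Tucker pair, bounded primal iterates, and regularization parameters bounded away from $0$ and $\infty$. To each array of weights we attach a *defect*, which measures its $\ell^1$ distance from the classical weights and their mixtures, and we prove that the defect is the exact worst-case relative constraint violation of the averages. This holds for Bregman kernels with $(h^*)''(u)=O(|u|^{-p})$ at $-\infty$ for some $p>3$, which covers the exponential multipliers method, and for $\varphi$-divergences with $\varphi'(t)\le\varphi''(1)\log t$. For $p>2$ it holds for unimodal weights. In these cases an array works on all problems if and only if it is asymptotically an average of the classical averages. The main tool is a converse to the ergodic theorem: for $p>3$, every bounded sequence with asymptotically nonpositive means is, up to a null sequence, a sequence of constraint values generated by the method. For $p>2$ we also show that no averaging rule, even an adaptive one, can discard a fixed fraction of the early iterates. Finally, the answer depends on the kernel. For $h(t)=t-t^\beta$ and a constant parameter, averaging the even iterates always works if $\beta\le 1-1/\sqrt3$ and can fail if $\beta>1/2$.

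## 1 Introduction

When the proximal point method with a Bregman distance or a $\varphi$-divergence is applied to the dual of a convex program, one obtains an augmented Lagrangian method with smooth subproblems. The multipliers converge, but feasibility of the cluster points of the primal iterates does not follow. The standard remedy is to average all the primal iterates, each weighted by the reciprocal of its regularization parameter. Iusem [8, Theorem 10] proved that, for separable Bregman functions and bounded iterates, all cluster points of these averages are optimal.

This average gives the first iterates, usually the worst ones, as much weight as the last. One would rather drop the first half, or let the weights increase. The proof in [8] suggests that there is room to do so. It obtains all the optimality conditions but one from a lemma valid for arbitrary weights [8, Lemma 3], and it uses the specific weights only for feasibility. So we ask: *for which weights is the ergodic theorem true?*

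For the exponential multipliers method, for kernels whose multipliers decay fast enough, and for the usual class of $\varphi$-divergences, we give a necessary and sufficient condition. Up to an error which vanishes in $\ell^1$, the only valid weights are mixtures of the classical ones. For all other weights we compute the worst-case error exactly. For instance, take a constant parameter and constraint values bounded asymptotically by $1$ in absolute value. Weights proportional to the iteration number can then leave a constraint violation of $1/2$, and the average of the last half of the iterates can leave a violation of $1$.

The reason is that the multipliers record the running sums of the constraint values, and these sums are bounded only from above. A constraint which has been slack for a long time accumulates credit, and it can be violated later until the credit is spent. We show that, for the exponential method and kernels with fast decay, this one-sided bound is asymptotically the only restriction on the values of a given constraint. For slowly decaying kernels there is a further restriction, and additional averages become valid.

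The paper proceeds as follows. Section 2 recalls the method and discusses earlier work. Section 3 introduces the defect and bounds the constraint violation by it. Section 4 constructs problems with prescribed primal sequences. Section 5 contains the characterization and the result on discarding early iterates. Section 6 shows that some condition on the kernel is needed. Section 7 treats $\varphi$-divergences, and Section 8 computes the defect of several common averages.

## 2 The Method and Its Classical Averages

Let $(P)$ be the problem
$$\min f_0(x)\quad\text{s.t.}\quad f_i(x)\le 0\quad(1\le i\le m),$$
where the $f_i:\mathbb R^n\to\mathbb R$ are convex. We write $f=(f_1,\dots,f_m)$, $L(x,y)=f_0(x)+\langle y,f(x)\rangle$ and $\psi(y)=\inf_xL(x,y)$. We always assume that $(P)$ has a Karush-Kuhn-Tucker pair, and we call $f^*$ its optimal value.

A *kernel* is a function $h:\mathbb R_+\to\mathbb R$, twice continuously differentiable with $h''>0$ on $\mathbb R_{++}$, such that $\sum_ih(y_i)$ is a Bregman function with zone $\mathbb R^m_+$ in the sense of [8, Section 5]. In particular $h'(t)\to-\infty$ as $t\to0^+$. If $h^*$ is the convex conjugate of $h$, then $(h^*)'$ is the inverse of $h'$.

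Fix parameters $\lambda_k\in[\underline\lambda,\overline\lambda]\subset\mathbb R_{++}$. Put $c_k=1/\lambda_{k-1}$ and $\sigma_k=\sum_{\ell=1}^kc_\ell$, and let $\underline c=1/\overline\lambda$ and $\overline c=1/\underline\lambda$. Starting from $y^0\in\mathbb R^m_{++}$, the generalized augmented Lagrangian method with Bregman distances (GALB) computes, for $k\ge1$,
$$x^k\in\operatorname{argmin}_x\Big\{f_0(x)+c_k^{-1}\sum_{i=1}^m h^*\big(h'(y_i^{k-1})+c_kf_i(x)\big)\Big\},\tag{1}$$
$$h'(y_i^k)=h'(y_i^{k-1})+c_kf_i(x^k)\qquad(1\le i\le m).\tag{2}$$

A *run* is a sequence satisfying (1)–(2), for some problem and starting point, with $\{x^k\}$ bounded. We use two known facts about runs: $x^k$ minimizes $L(\cdot,y^k)$, and $\{y^k\}$ converges to a dual solution $y^*$ (see [8], equation (67) and Theorem 7(i)).

**Lemma 1.** *Along every run,*

i) $\sup_k\sum_{\ell=1}^kc_\ell f_i(x^\ell)<\infty$ *for $1\le i\le m$,*

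ii) $\limsup_kf_0(x^k)\le f^*$.

*Proof.* The sum in (i) equals $h'(y_i^k)-h'(y_i^0)$, and $\{y^k\}$ is bounded. For (ii), note that $f_0(x^k)+\langle y^k,f(x^k)\rangle=\psi(y^k)\le f^*$. If $y_i^*>0$, then $f_i(x^k)\to0$ by (2). If $y_i^*=0$, then $y_i^kf_i(x^k)\to0$ because $\{x^k\}$ is bounded. Thus $\langle y^k,f(x^k)\rangle\to0$. ∎

We say that $h$ has *decay $p$* if
$$(h^*)''(u)=O(|u|^{-p})\qquad\text{as }u\to-\infty.\tag{3}$$
The entropy $h(t)=t\log t$, which gives the exponential multipliers method, has decay $p$ for every $p$. The kernels $h(t)=t^\alpha-t^\beta$ of [8, Example 3], with $\alpha\ge1$ and $0<\beta<1$, have decay $p=(2-\beta)/(1-\beta)$. This exponent always exceeds $2$, and it exceeds $3$ exactly when $\beta>1/2$.

An *array* is a family $\mu=(\mu_{k\ell})_{1\le\ell\le k}$ of nonnegative numbers such that $\sum_\ell\mu_{k\ell}=1$ for all $k$ and $\lim_k\mu_{k\ell}=0$ for all $\ell$. It defines the averages
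$$\bar x^k=\sum_{\ell=1}^k\mu_{k\ell}x^\ell.$$
The array is *unimodal* if, for each $k$, the quotient $\mu_{k\ell}/c_\ell$ is nondecreasing in $\ell$ up to some index and nonincreasing afterwards. The *classical* array has rows
$$\nu_k=\sigma_k^{-1}(c_1,\dots,c_k).$$

**Definition 1.** Given $h$ and $\{\lambda_k\}$, an array is *admissible* if, for every run, all cluster points of $\{\bar x^k\}$ solve the corresponding problem $(P)$.

GALB was introduced by Eckstein [4]. Admissibility of the classical array was proved by Tseng and Bertsekas [16] for the entropy and by Iusem [8] for general kernels, following a conditional result of Kiwiel [10]. For these same weights, Yan and He [17] obtained the rate $O(1/\sigma_k)$, and Laude [12] treated inexact methods with primal regularization. Under the strict complementarity assumption of [8], every array gives optimal cluster points, by Theorem 9 and Lemma 3 of that paper.

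For other algorithms, weights which favor late iterates are known to be valid. This is so for dual subgradient methods [6], extending [11], for primal-dual splitting [5], and for stochastic gradient methods [14]. We know of no earlier necessary condition on the weights for GALB.

## 3 The Defect of an Array

We regard $\nu_1,\dots,\nu_k$ as vectors in $\mathbb R^k$ by appending zeros. The convex cone they generate consists of the vectors $(c_\ell w_\ell)$ with $w_1\ge\dots\ge w_k\ge0$.

**Definition 2.** The *defect* of $\mu$ is $\delta(\mu)=\limsup_k\delta_k$, where
$$\delta_k=\min\Big\{\sum_{\ell=1}^k|\mu_{k\ell}-c_\ell w_\ell|\ :\ w_1\ge\dots\ge w_k\ge0\Big\}.\tag{4}$$

Clearly $0\le\delta(\mu)\le1$. Let $V_k$ be the set of $v\in[-1,1]^k$ whose partial sums $S_j=\sum_{\ell\le j}c_\ell v_\ell$ are nonpositive for all $j\le k$.

**Lemma 2.**

i) $\delta_k=\max\{\sum_\ell\mu_{k\ell}v_\ell:v\in V_k\}$.

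ii) *If $\mu$ is unimodal, the maximum is attained at some $v$ with $\sum_{\ell<k}|v_{\ell+1}-v_\ell|\le3$.*

*Proof.* i) Assign multipliers $t_j\ge0$ to the constraints $S_j\le0$, and put $w_\ell=\sum_{j\ge\ell}t_j$. The Lagrangian is $\sum_\ell(\mu_{k\ell}-c_\ell w_\ell)v_\ell$, and its maximum over $[-1,1]^k$ is the sum in (4). The result follows from linear programming duality.

ii) Put $\omega_\ell=\mu_{k\ell}/c_\ell$ and $\omega_{k+1}=0$, and let $r$ be an index at which $\omega$ peaks. The objective equals $\sum_j(\omega_j-\omega_{j+1})S_j$. Its coefficients are nonpositive for $j<r$ and nonnegative for $j\ge r$. Given a maximizer, replace $S_j$ by
$$\max\{-\sigma_j,\ S_r-\sigma_r+\sigma_j\}\quad(j\le r),\qquad\min\{0,\ S_r-\sigma_r+\sigma_j\}\quad(j\ge r).$$
The new sums are nonpositive. They are no larger than the old ones for $j\le r$ and no smaller for $j\ge r$, so the objective does not decrease. They are the values at $\sigma_j$ of a piecewise linear function which vanishes at $0$ and has slopes $-1,1,0$, in this order. The new $v_j$ is the mean slope on $[\sigma_{j-1},\sigma_j]$, so the new $v$ lies in $V_k$ and has total variation at most $3$. ∎

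**Theorem 1.** *For every kernel, every array and every run, $\limsup_kf_0(\bar x^k)\le f^*$ and*
$$\limsup_kf_i(\bar x^k)\le\delta(\mu)\,\limsup_k|f_i(x^k)|\qquad(1\le i\le m).\tag{5}$$
*In particular, $\mu$ is admissible if $\delta(\mu)=0$.*

*Proof.* The first claim follows from Lemma 1(ii), convexity of $f_0$, and the fact that the columns of $\mu$ tend to $0$.

Fix $i$, put $v_\ell=f_i(x^\ell)$, and take $M>\limsup|v_\ell|$. Let $B$ be the supremum in Lemma 1(i). Since $v_\ell+M$ is eventually bounded below by a positive number, we can choose $N$ such that $|v_\ell|\le M$ for $\ell>N$ and $\sum_{\ell\le N}c_\ell(v_\ell+M)\ge B$. After replacing $v_1,\dots,v_N$ by $-M$, all partial sums are nonpositive. The first $k$ terms of the modified sequence, divided by $M$, therefore form an element of $V_k$. By convexity and Lemma 2(i), for $k\ge N$,
$$f_i(\bar x^k)\le\sum_{\ell=1}^k\mu_{k\ell}v_\ell\le M\delta_k+\sum_{\ell=1}^N\mu_{k\ell}|v_\ell+M|.$$
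The last sum tends to $0$, and (5) follows by letting $M$ decrease to $\limsup|v_\ell|$. ∎

## 4 A Converse to the Ergodic Theorem

To show that (5) is sharp we need problems on which GALB follows a prescribed sequence. They will have the form
$$\min f_0(x)\quad\text{s.t.}\quad x_i\le0\quad(1\le i\le m),\qquad x\in\mathbb R^m,\tag{6}$$
with $f_0$ convex, differentiable and coercive. Such a problem satisfies Slater's condition and has a compact nonempty solution set.

Building a convex function around prescribed iterates is a familiar technique; see Taylor, Hendrickx and Glineur [15] and Bolte and Pauwels [1]. In our setting a sum of functions of one variable suffices.

**Lemma 3.** *Let $\{x^k\},\{y^k\}\subset\mathbb R^m$, with $\{x^k\}$ bounded, and put $b^j=y^j-y^{j+1}$. Assume that $\sum_j\|b^j\|<\infty$ and that there are $\gamma_j>0$ such that*
$$\langle b^j,x^k-x^\ell\rangle\ge\gamma_j\qquad\text{whenever }1\le\ell\le j<k.\tag{7}$$
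*Then there is a convex and coercive $f_0$ of class $C^1$ with $\nabla f_0(x^k)=-y^k$ for all $k\ge1$. It is of class $C^\infty$ if $\sum_j\|b^j\|^r\gamma_j^{1-r}<\infty$ for all $r\ge1$.*

*Proof.* Take a convex $C^\infty$ function $\Theta$ with $\Theta=0$ on $(-\infty,0]$ and $\Theta'=1$ on $[1,\infty)$. Put $t_j=\max_{\ell\le j}\langle b^j,x^\ell\rangle$ and $R=\sup_k\|x^k\|$, and define
$$f_0(x)=-\langle y^1,x\rangle+\sum_{j=1}^\infty\gamma_j\,\Theta\Big(\frac{\langle b^j,x\rangle-t_j}{\gamma_j}\Big)+\Theta(\|x\|^2-R^2).$$
The $j$-th term of the series is convex and nonnegative, and it vanishes at $x^1$. Its gradient is bounded by $\|b^j\|$, and its $r$-th derivative by a constant, depending only on $r$, times $\|b^j\|^r\gamma_j^{1-r}$. This gives convexity and the stated smoothness. The last term grows quadratically, so $f_0$ is coercive.

At $x^k$, the gradient of the $j$-th term is $0$ if $j\ge k$, and it is $b^j$ if $j<k$, by (7). The gradient of the last term vanishes there. Hence $\nabla f_0(x^k)=-y^1+\sum_{j<k}b^j=-y^k$. ∎

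**Theorem 2.** *Let $h$ have decay $p>2$. Let $\{v^k\}\subset\mathbb R^{m-1}$ be a bounded sequence such that*
$$\limsup_k\ \sigma_k^{-1}\sum_{\ell=1}^kc_\ell v_i^\ell\le0\qquad(1\le i\le m-1),\tag{8}$$
$$\sum_{\ell=1}^k\|v^{\ell+1}-v^\ell\|=O(k^q)\qquad\text{for some }q\in(0,p-2).\tag{9}$$
*Then for every $y^0\in\mathbb R^m_{++}$ there is a convex and coercive $f_0$ of class $C^1$ such that the iterates of GALB on problem (6), started at $y^0$, exist, are unique, and satisfy*
$$x^k-(v^k,0)\to0.$$
*For the entropy, $f_0$ can be taken of class $C^\infty$.*

*Proof.* The last coordinate will approach $0$ slowly and monotonically. Its multiplier will move so much more than the others that it alone produces the separation (7).

*Step 1: the first $m-1$ coordinates.* By (9) we can choose $s$ and $\eta\in(0,1)$ with
$$s>q+1,\qquad 2s-q<p(1-\eta).\tag{10}$$
Let $e=(1,\dots,1)\in\mathbb R^{m-1}$, and define
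$$\rho_k=k^{-\eta}+\sup_{j\ge k}\ \max_i\ \max\Big\{0,\ \sigma_j^{-1}\sum_{\ell\le j}c_\ell v_i^\ell\Big\}.$$
By (8), $\rho_k$ decreases to $0$. Put $M=1+\sup_k\|v^k-\rho_ke\|_\infty$. For an integer $N$, to be fixed later, set
$$\xi^k=-Me\quad(k\le N),\qquad\xi^k=v^k-\rho_ke\quad(k>N).$$
Below, $C$ and $\kappa$ denote positive constants which may change from line to line but *do not depend on $N$*.

For all $k$ we have $-Me\le\xi^k\le v^k-\rho_ke$. Since $\sum_{\ell\le k}c_\ell\rho_\ell\ge\sigma_k\rho_k$, we get
$$\sum_{\ell=1}^kc_\ell\xi_i^\ell\le-\sigma_kk^{-\eta}\le-\underline c\,k^{1-\eta}.\tag{11}$$
Since $\{\rho_k\}$ is monotone and bounded, (9) also gives $\sum_{\ell\le k}\|\xi^{\ell+1}-\xi^\ell\|\le Ck^q$.

*Step 2: the last coordinate.* Define
$$a_k=\sum_{j\ge k}j^{-s}\big(\|\xi^{j+1}-\xi^j\|+j^{q-1}\big).$$
This sequence is strictly decreasing. Summing over the blocks $[2^tk,2^{t+1}k)$, $t\ge0$, gives the upper bound below, and the terms $j^{q-1-s}$ give the lower bound:
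$$a_k\le Ck^{q-s},\qquad a_k\ge a_k-a_{2k}\ge\kappa k^{q-s}.\tag{12}$$
In particular $\sum_ka_k\le C$, by (10). We claim that
$$a_\ell-a_k\ge\kappa j^{-s}\|\xi^k-\xi^\ell\|\qquad(\ell\le j<k).\tag{13}$$
If $k\le2j$, this follows from the definition of $a_k$ and the triangle inequality. If $k>2j$, then $a_\ell-a_k\ge a_j-a_{2j}\ge\kappa j^{-s}$ by (12), and $\{\xi^k\}$ is bounded. The claim is proved.

*Step 3: the multipliers.* Put $x^k=(\xi^k,-a_k)$, and define $y^k$ by (2) with $f_i(x)=x_i$. This is possible because all the sums $\sum_{\ell\le k}c_\ell x_i^\ell$ are negative and the range of $h'$ contains $(-\infty,h'(y_i^0)]$. Write $y^j-y^{j+1}=b^j=(\tilde b^j,b_m^j)$.

By (11), (3) and the mean value theorem,
$$\|\tilde b^j\|\le Cj^{-p(1-\eta)}$$
for all $j$ beyond an index independent of $N$. The numbers $h'(y_m^j)$ decrease and stay in a compact interval independent of $N$, on which $(h^*)''$ is bounded away from $0$. Hence
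$$b_m^j\ge\kappa a_{j+1}\ge\kappa j^{q-s}.$$
Also $\sum_jb_m^j\le y_m^0$, so $\sum_j\|b^j\|<\infty$.

By (10), $j^{s-p(1-\eta)}=o(j^{q-s})$. In view of (13), we can now fix $N$ so large that, for $j\ge N$,
$$\langle\tilde b^j,\xi^k-\xi^\ell\rangle\ge-\tfrac12\,b_m^j\,(a_\ell-a_k)\qquad(\ell\le j<k).\tag{14}$$
Inequality (14) holds also for $j<N$. Indeed, in that case $\xi^{j+1}<0$, so that $\tilde b^j\ge0$, while $\xi^\ell=-Me\le\xi^k$. Consequently, for all $\ell\le j<k$,
$$\langle b^j,x^k-x^\ell\rangle\ge\tfrac12\,b_m^j(a_\ell-a_k)\ge\tfrac12\,b_m^j(a_j-a_{j+1})=:\gamma_j>0.$$

Let $f_0$ be given by Lemma 3. The gradient at $x^k$ of the minimand in (1) is $\nabla f_0(x^k)+y^k=0$. This minimand is convex, and it is strictly convex near $x^k$, so $x^k$ is its only minimizer. By induction, GALB generates exactly the sequence $\{(x^k,y^k)\}$. Finally $x^k-(v^k,0)\to0$, because $\rho_k\to0$ and $a_k\to0$.

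*Step 4: the entropy.* Here $y_i^k=y_i^{k-1}\exp(c_kx_i^k)$. We take $\eta=1/4$ in Step 1 and replace Step 2 by $a_k=k^{-1/2}$. Using (11), we obtain
$$\|\tilde b^j\|\le Ce^{-\kappa j^{3/4}},\qquad e^{-C\sqrt j}\le b_m^j\le Ce^{-\kappa\sqrt j},\qquad a_j-a_{j+1}\ge\kappa j^{-3/2}.\tag{15}$$
Since $\{\xi^k\}$ is bounded, for large $N$ both (14) and $\|b^j\|\le2b_m^j$ hold for all $j\ge N$. The rest of Step 3 is unchanged. Moreover
$$\|b^j\|^r\gamma_j^{1-r}=O\big(b_m^j\,j^{3(r-1)/2}\big),$$
which is summable for every $r$. Thus $f_0$ is of class $C^\infty$. ∎

When $p>3$, every bounded sequence satisfies (9) with $q=1$. Together with Lemma 1(i), this gives the converse announced above.

**Corollary 1.** *Let $h$ have decay $p>3$. A bounded sequence in $\mathbb R^d$ differs by a null sequence from the values of $d$ of the constraints along some run if and only if it satisfies (8).*

The problem built in Theorem 2 depends on $y^0$ and on $\{\lambda_k\}$. We make no claim about a single problem serving all starting points.

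## 5 The Admissible Arrays

We now combine Theorems 1 and 2. The sequence in the next proof is built by the gliding hump argument of summability theory (see [7, Chapter III]).

**Theorem 3.** *Assume that $h$ has decay $p>3$, or that $h$ has decay $p>2$ and $\mu$ is unimodal. Then for every $y^0\in\mathbb R^2_{++}$ there is a problem of the form (6), with $m=2$ and $f_0$ of class $C^1$ (of class $C^\infty$ for the entropy), on which GALB gives*
$$\limsup_k|f_1(x^k)|=1,\qquad\limsup_kf_1(\bar x^k)=\delta(\mu).$$
*Moreover, the following statements are equivalent:*

i) *$\mu$ is admissible.*

ii) $\delta(\mu)=0$.

iii) *The $\ell^1$ distance from the $k$-th row of $\mu$ to the convex hull of $\nu_1,\dots,\nu_k$ tends to $0$.*

*Proof.* Put $k_0=1$ and $v_1=-1$. Given $k_{t-1}$, let $j_t=(t+1)k_{t-1}$ and choose $k_t>j_t$ such that
$$\delta_{k_t}\ge\delta(\mu)-\frac1t,\qquad\sum_{\ell\le j_t}\mu_{k_t\ell}\le\frac1t.$$
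Let $v^{(t)}\in V_{k_t}$ attain the maximum in Lemma 2(i), chosen as in Lemma 2(ii) when $\mu$ is unimodal. Define
$$v_\ell=-1\quad(k_{t-1}<\ell\le j_t),\qquad v_\ell=v_\ell^{(t)}\quad(j_t<\ell\le k_t).$$
Then $\limsup|v_\ell|=1$ and
$$\sum_\ell\mu_{k_t\ell}v_\ell\ge\delta(\mu)-\frac3t.\tag{16}$$

We check (8). Let $S_j$ and $S_j^{(t)}$ be the partial sums of $v$ and $v^{(t)}$. For $j_t<j\le k_t$,
$$S_j=S_{k_{t-1}}-(\sigma_{j_t}-\sigma_{k_{t-1}})+S_j^{(t)}-S_{j_t}^{(t)}\le2\sigma_{k_{t-1}},$$
because $S_{k_{t-1}}\le\sigma_{k_{t-1}}$, $S_j^{(t)}\le0$ and $S_{j_t}^{(t)}\ge-\sigma_{j_t}$. Hence $S_j/\sigma_j\le2\overline c/(\underline c\,(t+1))$. The same bound holds for $k_t<j\le j_{t+1}$, where $S_j$ decreases. This proves (8).

If $p>3$, condition (9) is automatic. If $\mu$ is unimodal, each block $(k_{t-1},k_t]$ adds at most $7$ to the total variation of $v$. The variation on $[1,k]$ is then $O(\log k)$, and (9) holds again.

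Theorem 2 now provides a problem with $f_1(x^k)-v_k=x_1^k-v_k\to0$. By (16), $\limsup_k\bar x_1^k\ge\delta(\mu)$, and (5) gives equality. If $\delta(\mu)>0$, the bounded sequence $\{\bar x^k\}$ has an infeasible cluster point, so (i) implies (ii). The converse is in Theorem 1.

Clearly (iii) implies (ii). Conversely, the coordinates of a nearest point $(c_\ell w_\ell)$ in (4) have a sum within $\delta_k$ of $1$. If $\delta_k<1$, dividing by this sum moves the point by at most $\delta_k$ and places it in the convex hull of $\nu_1,\dots,\nu_k$. Thus (ii) implies (iii). ∎

The weights of an array are fixed in advance. One might hope to do better by inspecting the recent iterates and choosing the weights accordingly. The next result shows that this does not help.

**Theorem 4.** *Let $h$ have decay $p>2$, and let $\varepsilon\in(0,1)$ and $y^0\in\mathbb R^3_{++}$. There are $\gamma>0$ and a problem of the form (6), with $m=3$ and $f_0$ of class $C^1$ (of class $C^\infty$ for the entropy), with the following property. For all large $k$, every point in the convex hull of $\{x^\ell:\varepsilon k\le\ell\le k\}$ violates some constraint by at least $\gamma$.*

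*Proof.* Take an integer $R\ge2/\varepsilon$, and put $\gamma=\underline c/(4\overline cR^2)$ and $I_t=(R^t,2R^t]$ for $t\ge1$. For $i=1,2$, define $v_i^\ell=-1$ if $\ell\in I_t$ for some $t\equiv i\pmod2$, and $v_i^\ell=2\gamma$ otherwise. The variation of this sequence on $[1,k]$ is $O(\log k)$, so (9) holds.

Given $i$ and a large $k$, let $t\equiv i\pmod 2$ be the largest integer with $2R^t\le k$. Then $k<2R^{t+2}$, and
$$\sum_{\ell\le k}c_\ell v_i^\ell\le-\underline cR^t+2\gamma\overline ck\le0.$$
Thus (8) holds, and Theorem 2 applies.

Points in two different intervals $I_t$ have a ratio larger than $R/2\ge1/\varepsilon$. Hence $[\varepsilon k,k]$ meets at most one of these intervals, and for some $i$ we have $v_i^\ell=2\gamma$ on the whole window. For large $k$ it follows that $x_i^\ell\ge\gamma$ on the whole window, and the same inequality holds on the convex hull. ∎

In particular, no cluster point of $\{x^k\}$ is feasible in this example. For GALB with these kernels, this gives a negative answer to the question on unaveraged iterates left open in [8, Section 12]. Theorem 4 is sharp in the sense that discarding the first $o(k)$ iterates is harmless (Example 3 below).

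## 6 Dependence on the Kernel

Theorem 3 requires $p>3$ for general arrays. Some restriction of this kind is needed, because slowly decaying multipliers prevent rapid oscillation of the constraint values. We show this for the kernels of [8, Example 8]. The *even array* assigns, for $k\ge2$, the weight $1/\lfloor k/2\rfloor$ to each even $\ell\le k$.

The proof adapts to a varying metric the monotonicity of the residuals of the classical proximal point method [2]. It also uses the three-point identity of [3].

**Theorem 5.** *Let $h(t)=t-t^\beta$ and $\lambda_k=\lambda$ for all $k$. The even array has defect $1$, and the following statements hold.*

i) *If $1/2<\beta<1$, the even array is not admissible.*

ii) *If $0<\beta\le1-1/\sqrt3$, the even array is admissible. In fact, every run satisfies*
$$\lim_k\frac1k\sum_{\ell=1}^k\|f(x^{\ell+1})-f(x^\ell)\|=0.\tag{17}$$

*Proof.* The vector $v_\ell=(-1)^\ell$ belongs to $V_k$, so the defect is $1$ by Lemma 2(i). Item (i) then follows from Theorem 3.

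For (ii), put $p=(2-\beta)/(1-\beta)$, so that $2<p\le1+\sqrt3$. Fix a run, and let $C$ and $\kappa$ denote positive constants depending on it. Define
$$g^k=f(x^k)/\lambda,\qquad U_i^k=1-h'(y_i^k)=\beta(y_i^k)^{\beta-1}.$$
By (2), $U^k=U^{k-1}-g^k$. Since $\{g^k\}$ and $\{y^k\}$ are bounded, we have $\kappa\le U_i^k\le Ck$, and the ratios $U_i^{k+1}/U_i^k$ are bounded away from $0$ and $\infty$.

The function $U\mapsto(h^*)''(1-U)$ is a positive multiple of $U^{-p}$. By the mean value theorem, $y_i^k-y_i^{k-1}=A_i^kg_i^k$, where $A_i^k$ is the value of this function at a point between $U_i^{k-1}$ and $U_i^k$. With $G_i^k=\max\{|g_i^k|,|g_i^{k+1}|\}$, we obtain
$$A_i^k,\ A_i^{k+1}\in\big[\kappa(U_i^k)^{-p},\,C(U_i^k)^{-p}\big],\qquad|A_i^{k+1}-A_i^k|\le C(U_i^k)^{-p-1}G_i^k.\tag{18}$$
Put
$$E_k=\sum_iA_i^k(g_i^k)^2,\qquad Q_k=\sum_iA_i^{k+1}(g_i^{k+1}-g_i^k)^2.$$

First we bound the tails of $\sum E_k$. Since $x^k$ minimizes $L(\cdot,y^k)$,
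$$\psi(y)\le\psi(y^k)+\lambda\langle g^k,y-y^k\rangle\qquad(y\ge0).\tag{19}$$
Taking $y=y^{k-1}$ gives $\lambda E_k\le\psi(y^k)-\psi(y^{k-1})$ for $k\ge2$. Taking $y=y^*$, and using (2) and the three-point identity for the Bregman distance $D$, gives
$$\psi(y^*)-\psi(y^k)\le\lambda\big[D(y^*,y^{k-1})-D(y^*,y^k)\big].$$
The gaps $\psi(y^*)-\psi(y^k)$ are thus nonincreasing and summable, hence $o(1/k)$. Therefore
$$\sum_{k>K}E_k=o(1/K).\tag{20}$$

Next we compare consecutive steps. By (19), $\langle g^{k+1}-g^k,y^{k+1}-y^k\rangle\le0$. Using $2a(a-b)=a^2-b^2+(a-b)^2$, this becomes
$$E_{k+1}+Q_k\le\sum_iA_i^{k+1}(g_i^k)^2.\tag{21}$$
By (18) and (21), $E_{k+1}\le CE_k$, and so $(U_i^k)^{-p}(G_i^k)^2\le CE_k$. Since $p>2$ and $G_i^k$ is bounded,
$$(U_i^k)^{-p-1}(G_i^k)^3=\big[(U_i^k)^{-p}(G_i^k)^2\big]^{1+1/p}(G_i^k)^{1-2/p}\le CE_k^{1+1/p}.$$
Combining this with (18) and (21),
$$E_{k+1}-E_k+Q_k\le CE_k^{1+1/p}.\tag{22}$$

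Fix $K$, and put $\hat E_k=\min\{E_k,K^{-2}\}$. Let $\mathcal G$ be the set of $k\in(K,2K]$ with $E_k\le K^{-2}$. By (20), only $o(K)$ indices of $(K,2K]$ lie outside $\mathcal G$. For $k\notin\mathcal G$ we have $\hat E_{k+1}-\hat E_k\le0$. For $k\in\mathcal G$, (22) gives $\hat E_{k+1}-\hat E_k\le CK^{-2/p}E_k-Q_k$. Summing over $(K,2K]$ and using (20),
$$\sum_{k\in\mathcal G}Q_k\le K^{-2}+o(K^{-1-2/p}).$$
On this range $A_i^{k+1}\ge\kappa K^{-p}$, so
$$\sum_{k\in\mathcal G}\|g^{k+1}-g^k\|^2\le CK^{p-2}+o(K^{p-1-2/p})=o(K).$$
The last equality holds because $p<3$ and $p-2/p\le2$. Since $\{g^k\}$ is bounded, the sum over all of $(K,2K]$ is also $o(K)$. Summing over dyadic blocks and applying the Cauchy-Schwarz inequality, we obtain (17).

Finally, let $r=\lfloor k/2\rfloor$. By convexity,
$$f_i(\bar x^k)\le\frac1{2r}\sum_{\ell=1}^{2r}f_i(x^\ell)+\frac1{2r}\sum_{j=1}^r\big[f_i(x^{2j})-f_i(x^{2j-1})\big].$$
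By Lemma 1(i) and (17), $\limsup_kf_i(\bar x^k)\le0$. Since $\limsup_kf_0(\bar x^k)\le f^*$ by Theorem 1, the array is admissible. ∎

We have not decided the case $1-1/\sqrt3<\beta\le1/2$. We expect the even array to be admissible there, so that the threshold is $\beta=1/2$. The description of all admissible arrays which are not unimodal also remains open for $\beta\le1/2$.

## 7 Augmented Lagrangians with $\varphi$-divergences

Let $\varphi:\mathbb R_{++}\to\mathbb R$ be strictly convex and of class $C^3$, with $\varphi(1)=\varphi'(1)=0$, $\varphi''(1)>0$ and $\varphi'(0^+)=-\infty$. Assume also that
$$\varphi'(t)\le\varphi''(1)\log t\qquad(t>0).\tag{23}$$
The corresponding method (GAL$\varphi$) replaces (1)–(2) by
$$x^k\in\operatorname{argmin}_x\Big\{f_0(x)+c_k^{-1}\sum_iy_i^{k-1}\varphi^*\big(c_kf_i(x)\big)\Big\},\qquad y_i^k=y_i^{k-1}(\varphi^*)'\big(c_kf_i(x^k)\big).\tag{24}$$
The choice $\varphi(t)=t-\log t-1$ gives the modified barrier method. Again $x^k$ minimizes $L(\cdot,y^k)$, and under (23) the sequence $\{y^k\}$ converges to a dual solution (see [9] and [8, Section 11]). Ergodic results for the classical array appear in [13]. Runs and admissibility are defined as before.

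**Theorem 6.** *For GAL$\varphi$ and every array $\mu$, the conclusions of Theorem 1 hold. The constant $\delta(\mu)$ in (5) cannot be reduced, even for problems of the form (6) with $m=2$ and $f_0$ of class $C^\infty$. Statements (i)–(iii) of Theorem 3 are equivalent.*

*Proof.* By (24) and (23),
$$c_kf_i(x^k)=\varphi'(y_i^k/y_i^{k-1})\le\varphi''(1)\log(y_i^k/y_i^{k-1}).$$
Summing the inequality gives Lemma 1(i). The equality shows that $f_i(x^k)\to0$ when $y_i^*>0$, which gives Lemma 1(ii). The proof of Theorem 1 used nothing else about the method.

For sharpness, put $\chi(u)=\varphi''(1)\log(\varphi^*)'(u)$. This function is increasing, and $|\chi(u)-u|\le C_0u^2$ near $0$ for some $C_0>0$. Let $\{v_k\}$ be the sequence from the proof of Theorem 3. Construct $M$ and $\{\xi^k\}$ from it as in Step 1 of the proof of Theorem 2, with $\eta=1/4$. Put $C_1=C_0\overline c(M+1)^2$ and, for $\varepsilon>0$,
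$$x^k=\big(\varepsilon\xi^k-C_1\varepsilon^2,\ -\varepsilon k^{-1/2}\big).$$
For small $\varepsilon$ we have $|x_1^k|\le\varepsilon(M+1)$, and hence
$$\chi(c_kx_1^k)\le\varepsilon c_k\xi^k,\qquad-2\varepsilon c_kk^{-1/2}\le\chi(c_kx_2^k)\le-\tfrac12\varepsilon c_kk^{-1/2}.$$

Define $y^k$ by the update in (24), that is, $\log(y_i^k/y_i^{k-1})=\chi(c_kx_i^k)/\varphi''(1)$. By (11), the estimates (15) hold with $a_k=\varepsilon k^{-1/2}$ and with constants independent of $N$. For $k\le N$, the coordinate $x_1^k$ is negative and equal to its minimum value. Steps 3 and 4 therefore apply with $x_1^k$ in place of $\xi^k$. They yield a $C^\infty$ objective for which $x^k$ is the unique minimizer in (24). For this run,
$$\limsup_kf_1(\bar x^k)\ge\varepsilon\delta(\mu)-C_1\varepsilon^2,\qquad\limsup_k|f_1(x^k)|\le\varepsilon+C_1\varepsilon^2.$$
Letting $\varepsilon\to0$ proves sharpness. If $\delta(\mu)>0$, the first bound is positive for small $\varepsilon$, so $\mu$ is not admissible. The equivalence of (ii) and (iii) does not involve the method. ∎

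## 8 Examples of Averages

Suppose first that $\lambda_k$ is constant and that the rows of $\mu$ are nondecreasing. In (4), take $c_\ell w_\ell$ equal to a median of the row. In Lemma 2(i), take $v=-1$ on the first half of the indices and $v=1$ on the second half, with $v=0$ at the middle index if $k$ is odd. The two values coincide, so
$$\delta_k=\sum_{\ell>\lceil k/2\rceil}\mu_{k\ell}-\sum_{\ell\le\lfloor k/2\rfloor}\mu_{k\ell}.\tag{25}$$
Such arrays are unimodal. Thus, in Examples 1 and 2, the defect is the exact worst-case constant in (5) for every kernel with decay $p>2$ and for GAL$\varphi$.

**Example 1:** With constant $\lambda_k$, take $\mu_{k\ell}$ proportional to $\ell^r$. For $r>0$, (25) gives $\delta(\mu)=1-2^{-r}$, so no positive exponent is admissible. Geometrically increasing weights have defect $1$. For $-1\le r\le0$ the rows are nonincreasing, and the array is admissible.

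**Example 2:** With constant $\lambda_k$, average the last $\lceil\theta k\rceil$ iterates uniformly, where $0<\theta\le1$. By (25),
$$\delta(\mu)=\min\{1,(1-\theta)/\theta\}.$$
In the worst case, the average of the last half is as infeasible as the last iterate.

**Example 3:** For arbitrary $\lambda_k\in[\underline\lambda,\overline\lambda]$, discard the first $r_k<k$ iterates and give the others the weights $c_\ell/(\sigma_k-\sigma_{r_k})$. A constant $w$ in (4) shows that $\delta_k\le\sigma_{r_k}/(\sigma_k-\sigma_{r_k})$. The array is therefore admissible, for every kernel and for GAL$\varphi$, whenever $r_k=o(k)$.

**Example 4:** Let $c_\ell=2$ for odd $\ell$ and $c_\ell=1$ for even $\ell$, and take the plain mean $\mu_{k\ell}=1/k$. The choice $w_\ell=1/(2k)$ in (4) gives $\delta(\mu)\le1/4$. The vector with $v_\ell=-1/2$ for odd $\ell$ and $v_\ell=1$ for even $\ell$ belongs to $V_k$ and gives the reverse inequality. So the plain mean is not admissible for kernels with decay $p>3$, nor for GAL$\varphi$. The factors $1/\lambda_{\ell-1}$ in the classical weights cannot be omitted, although they stay between $1$ and $2$.
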